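# An elementary proof of the exact minimax risk for homogeneous complex Gaussian energies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F_f(A)=\mathbb E|f(X)|^2$, where $f$ is a homogeneous holomorphic polynomial of degree $n$ and $X$ is a centered proper complex Gaussian vector with covariance $A$. Schubr proved that the minimax relative squared error for estimating $F_f(A)$ from $N$ observations is $1-a^2/b$, where $a=(N)^{\overline n}$ and $b=(N)^{\overline{2n}}$. We give a shorter and more elementary proof of the full theorem. The upper bound reduces to the row sums of a nonnegative matrix, which one Gaussian conditioning evaluates. The lower bound is an exponential reweighting followed by Cauchy–Schwarz. The proof uses no tensors, Wick expansion, Wishart moment formula or cycle counting, and no prior, sufficiency reduction or limiting argument.

## 1 Introduction and main result

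The Gaussian energy of a polynomial can be estimated by inserting the sample covariance and rescaling. Schubr [1] showed that, for homogeneous holomorphic polynomials, no estimator has smaller worst-case relative error than the best such rescaling. This note derives that result from the basic properties of Gaussian vectors.

Call a random vector or matrix *standard* if its entries are independent with density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. For a Hermitian positive semidefinite $d\times d$ matrix $A$, possibly singular, $\mathcal{CN}(0,A)$ is the law of $A^{1/2}g$ with $g$ standard. Put

$$F_f(A)=\mathbb E_{X\sim\mathcal{CN}(0,A)}|f(X)|^2,\qquad \mathcal A_f=\{A\succeq0:F_f(A)>0\}.$$

The data are independent vectors $X_1,\dots,X_N\sim\mathcal{CN}(0,A)$. With $(N)^{\overline k}=N(N+1)\cdots(N+k-1)$, set

$$W=\sum_{s=1}^N X_sX_s^*,\qquad a=(N)^{\overline n},\qquad b=(N)^{\overline{2n}}.$$

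A *decision* $D$ is any real measurable function of the data and of an independent random variable whose law does not depend on $A$. Its risk is $R_A(D)=\mathbb E_A\big(D/F_f(A)-1\big)^2$.

**Theorem 1.1** (Exact minimax risk; Schubr [1])**.** *For all $d,n,N\ge1$ and every nonzero holomorphic polynomial $f$ on $\mathbb C^d$ that is homogeneous of degree $n$,*

$$\inf_D\sup_{A\in\mathcal A_f}R_A(D)=\sup_{A\in\mathcal A_f}R_A(D_*)=1-\frac{a^2}{b},\qquad\text{where } D_*=\frac abF_f(W).\tag{1}$$

*Moreover $U=F_f(W)/a$ has mean $F_f(A)$, and*

$$\sup_{A\in\mathcal A_f}\frac{\operatorname{Var}_A(U)}{F_f(A)^2}=\frac b{a^2}-1\le e^{n^2/N}-1.\tag{2}$$

*Every $A=\theta uu^*$ with $\theta>0$ and $f(u)\ne0$ is a worst case for both $D_*$ and $U$. All of this also holds when $\mathcal A_f$ is restricted to matrices with positive diagonal.*

The proof has two steps. Proposition 2.1 controls the first two moments of $F_f(W)$. Lemma 3.1 compares an arbitrary decision with a multiple of $F_f(W)$ along a ray of rank-one covariances.

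### 1.1 Relation to earlier work

The theorem is due to Schubr [1], whose proof is the only earlier one known to us. The statement of Proposition 2.1, the shrinkage calculation in Section 3.1 and the use of a rank-one ray for the lower bound also come from [1]. There the moments are obtained from the complex Wishart tensor formula of Graczyk, Letac and Massam [2], and the lower bound from a limit of inverse-Gamma Bayes risks. We replace both arguments.

Bounding a quadratic form with nonnegative entries by its row sums is Schur's test [3]. Our evaluation of the row sums is a probabilistic form of the reproducing property of Bargmann's space [4]. For $N=1$ the second-moment bound reads $\mathbb E|f(X)|^4\le\binom{2n}{n}F_f(A)^2$, a case of the known submultiplicativity of the norm of Beauzamy, Bombieri, Enflo and Montgomery [5].

Minimax estimation in scale families is classical; see Girshick and Savage [6], and the review of proofs by sequences of priors by Maruyama and Strawderman [7]. Hodges and Lehmann [8] proved minimaxity without priors by solving a differential inequality that comes from the Cramér–Rao bound. Lemma 3.1 shares their reliance on Cauchy–Schwarz, but needs no differentiation. None of these results is assumed in the proof below.

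## 2 A uniform energy bound

We recall the Gaussian facts that we use. Let $g\in\mathbb C^m$ be standard. Then $Cg\sim\mathcal{CN}(0,CC^*)$ for any matrix $C$ with $m$ columns, and the projections of $g$ onto orthogonal complex subspaces are independent. In multi-index notation, polar coordinates give

$$\mathbb E\,g^\alpha\overline{g^\beta}=\alpha!\,\delta_{\alpha\beta},\qquad \mathbb E\|g\|^{2k}=(m)^{\overline k}.\tag{3}$$

The first formula has two immediate consequences for holomorphic polynomials $p,q$:

- **Mean value:** $\mathbb E\,p(g)=p(0)$.
- **Positivity:** $\mathbb E\,p(g)\overline{q(g)}\ge0$ if $p$ and $q$ have nonnegative coefficients.

**Proposition 2.1** (First and second moments)**.** *For every $A\succeq0$,*

$$\mathbb E_AF_f(W)=aF_f(A),\qquad \mathbb E_AF_f(W)^2\le bF_f(A)^2,\tag{4}$$

*with equality when $A$ has rank one.*

*Proof.* Write the matrix with columns $X_1,\dots,X_N$ as $A^{1/2}G$, where $G$ is a standard $d\times N$ matrix. Let $\xi,\eta\in\mathbb C^N$ be standard, with $G,\xi,\eta$ independent, and put $h(z)=f(A^{1/2}z)$. Given $G$, the vector $A^{1/2}G\xi$ has law $\mathcal{CN}(0,W)$, so

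$$F_f(W)=\mathbb E\big[\,|h(G\xi)|^2\,\big|\,G\,\big].\tag{5}$$

Given $\xi$ instead, $G\xi$ is $\|\xi\|$ times a standard vector. Hence $\mathbb E_AF_f(W)=\mathbb E\|\xi\|^{2n}\,F_f(A)=aF_f(A)$.

For the second moment, let $\alpha,\beta$ range over the multi-indices of degree $n$ in $d$ variables, and write

$$h(z)=\sum_\alpha c_\alpha\frac{z^\alpha}{\alpha!},\qquad V_{\alpha\beta}=\frac{(G\xi)^\alpha(G\eta)^\beta}{\alpha!\,\beta!},\qquad V=\sum_{\alpha,\beta}V_{\alpha\beta}=\frac{(S\xi)^n(S\eta)^n}{(n!)^2}.$$

Here $S$ is the sum of the rows of $G$, and the last equality is the multinomial theorem. By (3), $F_f(A)=\sum_\alpha|c_\alpha|^2/\alpha!$.

Each $V_{\alpha\beta}$ is a polynomial in $(G,\xi,\eta)$ with nonnegative coefficients. By positivity, the Hermitian matrix $\big(\mathbb E\,V_{\alpha\beta}\overline{V_{\alpha'\beta'}}\big)$ has nonnegative entries, and in particular is symmetric. Use (5) twice, expand the square, and apply $|x\bar y|\le\frac12(|x|^2+|y|^2)$ with $x=c_\alpha c_\beta$ and $y=c_{\alpha'}c_{\beta'}$. This gives

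$$\mathbb E_AF_f(W)^2=\mathbb E|h(G\xi)h(G\eta)|^2=\mathbb E\Big|\sum_{\alpha,\beta}c_\alpha c_\beta V_{\alpha\beta}\Big|^2\le\sum_{\alpha,\beta}|c_\alpha c_\beta|^2\,\mathbb E\,V_{\alpha\beta}\overline V.\tag{6}$$

To evaluate the row sum $\mathbb E\,V_{\alpha\beta}\overline V$, subtract the mean row $S/d$ from every row of $G$ and call the result $G_0$. This projects each column of $G$ onto $(1,\dots,1)^\perp$, so $G_0$ is a complex-linear image of $G$ that is independent of $(S,\xi,\eta)$. By the mean value property, averaging a holomorphic polynomial over $G_0$ amounts to setting $G_0=0$, that is, to replacing every row of $G$ by $S/d$. Thus

$$\mathbb E[V_{\alpha\beta}\mid S,\xi,\eta]=\frac{(S\xi)^n(S\eta)^n}{d^{2n}\,\alpha!\,\beta!}.$$

Multiply by $\overline V$ and take expectations. Given $S$, the scalars $S\xi$ and $S\eta$ are independent with law $\mathcal{CN}(0,\|S\|^2)$, and $S/\sqrt d$ is standard in $\mathbb C^N$. So (3) yields

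$$\mathbb E\,V_{\alpha\beta}\overline V=\frac{\mathbb E\,|S\xi|^{2n}|S\eta|^{2n}}{(n!)^2\,d^{2n}\,\alpha!\,\beta!}=\frac{\mathbb E\,\|S/\sqrt d\,\|^{4n}}{\alpha!\,\beta!}=\frac b{\alpha!\,\beta!}.\tag{7}$$

The right side of (6) is therefore $bF_f(A)^2$.

Finally, let $A=\theta uu^*$ with $\theta>0$ and $u\neq0$. Then $X_s=Y_su$ with $Y\sim\mathcal{CN}(0,\theta I_N)$, and $W=Tuu^*$ with $T=\|Y\|^2$. Homogeneity and (3) give

$$F_f(A)=n!\,|f(u)|^2\theta^n,\quad F_f(W)=n!\,|f(u)|^2T^n,\quad \mathbb E\,T^n=a\theta^n,\quad \mathbb E\,T^{2n}=b\theta^{2n}.\tag{8}$$

Hence equality holds in (4). □

## 3 Exact minimaxity

Both bounds lead to the same quadratic,

$$r(\kappa)=b\kappa^2-2a\kappa+1=b\Big(\kappa-\frac ab\Big)^2+1-\frac{a^2}b.$$

### 3.1 Upper bound

For $A\in\mathcal A_f$, expanding the squares and using (4) gives

$$R_A(D_*)\le r(a/b)=1-\frac{a^2}b,\qquad \frac{\operatorname{Var}_A(U)}{F_f(A)^2}\le\frac b{a^2}-1.\tag{9}$$

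By (8), every $\theta uu^*$ with $\theta>0$ and $f(u)\ne0$ lies in $\mathcal A_f$ and gives equality in both. Unbiasedness of $U$ is the first part of (4). The last inequality in (2) follows from $b/a^2=\prod_{j=0}^{n-1}\big(1+\frac n{N+j}\big)\le e^{n^2/N}$.

### 3.2 A prior-free scalar lower bound

Write $\mathbb E_\theta$ for expectation when $Y\sim\mathcal{CN}(0,\theta I_N)$, and keep $T=\|Y\|^2$.

**Lemma 3.1** (Second moments control the mean)**.** *Let $D$ be a possibly randomized decision based on $Y$, and let $\kappa\ge0$. If $\mathbb E_\theta D^2\le\kappa^2\,\mathbb E_\theta T^{2n}$ for all $\theta>0$, then $\mathbb E_\theta D\le\kappa\,\mathbb E_\theta T^n$ for all $\theta>0$.*

*Proof.* The density of $Y$ is $(\pi\theta)^{-N}e^{-T/\theta}$. Multiplying it by $e^{-tT}$, with $t>0$, gives a constant multiple of the density at the parameter $(\theta^{-1}+t)^{-1}$. The hypothesis at that parameter therefore says

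$$\mathbb E_\theta\big[D^2e^{-tT}\big]\le\kappa^2\,\mathbb E_\theta\big[T^{2n}e^{-tT}\big].$$

Integrate against $t^{n-1}\,dt$. Since $\int_0^\infty t^{n-1}e^{-tT}dt=(n-1)!\,T^{-n}$ and the integrands are nonnegative, we get $\mathbb E_\theta[D^2/T^n]\le\kappa^2\,\mathbb E_\theta T^n$. By Cauchy–Schwarz,

$$(\mathbb E_\theta D)^2\le\mathbb E_\theta[D^2/T^n]\;\mathbb E_\theta T^n\le\kappa^2(\mathbb E_\theta T^n)^2.\qquad\square$$

*Completion of Theorem 1.1.* Choose a point $u$ at which the nonzero polynomial $z_1\cdots z_df(z)$ does not vanish, and rescale it so that $n!\,|f(u)|^2=1$. Under $A_\theta=\theta uu^*$ the target is $\theta^n$, by (8). Since $X_s=Y_su$, any decision $D$ is a decision based on $Y$. Define $\kappa\ge0$ by

$$b\kappa^2=\sup_{\theta>0}\theta^{-2n}\,\mathbb E_\theta D^2.$$

If $\kappa=\infty$, the worst-case risk is infinite, because $x^2\le2(x-1)^2+2$. Otherwise (8) and Lemma 3.1 give $\theta^{-n}\mathbb E_\theta D\le a\kappa$ for every $\theta$, and so

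$$\sup_{\theta>0}R_{A_\theta}(D)=\sup_{\theta>0}\big(\theta^{-2n}\mathbb E_\theta D^2-2\theta^{-n}\mathbb E_\theta D+1\big)\ge r(\kappa)\ge1-\frac{a^2}b.$$

Together with (9), this proves (1). The matrices $A_\theta$ have positive diagonal, and they supply both this lower bound and equality in (9). The restricted statement follows as well. □

## 4 Permanent estimation

Take $d=n$ and $f(z)=z_1\cdots z_n$. Reed's moment theorem [9] states that $\mathbb E\prod_j|Z_j|^2=\operatorname{per}A$ for $Z\sim\mathcal{CN}(0,A)$, so $F_f=\operatorname{per}$. Theorem 1.1 then recovers the application in [1]: over positive semidefinite matrices with positive permanent, $(a/b)\operatorname{per}W$ is minimax, and $\operatorname{per}W/a$ is unbiased with worst relative variance $b/a^2-1$. Reed's formula serves only to identify the target in this example.

## 5 Interpretation and comparison

The upper bound in [1] represents $f$ by a symmetric tensor, computes the operator $\mathbb E\,W^{\otimes k}$ as a sum over Wick pairings, evaluates the cycle generating function of the symmetric group, and bounds each contraction. Here none of these steps occurs. Unbiasedness is an exchange of the two expectations in (5). The second moment needs only the signs of the entries of a Gram matrix and its row sums, and no individual entry is computed. The constants $a$ and $b$ arise directly as moments of the length of a Gaussian vector. The extremal case is also visible within the estimate, since conditioning on $S$ replaces $G$ by a matrix of rank one.

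The lower bound in [1] introduces a family of priors, finds their posteriors and Bayes risks, passes to a limit, and transfers the result from $T$ to the full sample. Lemma 3.1 applies directly to the full sample and to randomized decisions. It shows that, on the rank-one ray, a decision can do no better in the worst case than the multiple $\kappa T^n$ with the same largest relative second moment. What remains is to minimize the quadratic $r$.
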